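# CASCADE: The Optimal Regret of Outlier Oblivious Online Invex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the optimal regret of query-efficient online optimization with smooth invex losses in high dimension. An adversary may corrupt $k$ of the $T$ rounds arbitrarily, and $V_T$ measures how much the comparator and the invexity kernel change. We give an algorithm, CASCADE, with clean dynamic regret $O(T/\log(2+T/V_T)+k)$ on every compact convex domain, independently of the dimension. It needs no compatible geometry and no knowledge of the kernel, $V_T$ or $k$. We also prove a matching lower bound. It holds in polylogarithmic dimension, even against learners that may query every past loss and the kernel itself. Thus average regret $\varepsilon$ takes $\exp(\Theta(1/\varepsilon))$ rounds for losses with a shared kernel, although every mixture of the hard losses can be minimized offline with $O(1/\varepsilon)$ gradients.

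## 1 Introduction

Many non-convex losses are easy to minimize offline, because first-order optimality implies global optimality. When such losses arrive as a drifting and partly corrupted stream, it is much less clear what this property is worth.

**Invexity.** Hanson (1981) replaced the vector $u-\theta$ in the gradient inequality for convex functions by an arbitrary *kernel* $\zeta(u,\theta)$. Functions that share a kernel are closed under nonnegative combinations, so their cumulative loss is again invex. This makes them a natural counterpart of convex losses in online learning.

**Online invex optimization (OIO).** Motivated by robust losses, Barik, Krishna and Tan (2024) formulated OIO and proposed to build algorithms for general invex losses within one framework. Their analysis assumes a distance function and a first-order update that obey the inequalities of gradient descent relative to the kernel. Under this assumption they obtain $\sqrt T$-type regret against the per-round minimizers. Their analysis does not say whether such an update exists in general, or what can be guaranteed without one.

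**OIO with robustness.** In round $t$ the learner plays $\theta_t\in\Theta$ and then gains access to a loss $g_t$. Only the rounds in an unknown set $\mathcal S\subseteq[T]$ are clean. Following van Erven et al. (2021) and Barik et al. (2024), we study the clean dynamic regret

$$\mathfrak R_T=\sum_{t\in\mathcal S}\big(g_t(\theta_t)-g_t(u_t)\big).\tag{1}$$

The comparators $u_t$ need not minimize the individual losses, so (1) includes static regret.

**Table 1.** Regret of efficient algorithms. The variation $V_T\ge1$ is defined in (3).

| Losses | Comparators | Regret | Source |
|---|---|---|---|
| Convex, $k=0$ | General | $\Theta(\sqrt{V_TT})$ | Zhang et al. (2018) |
| Invex, with a compatible distance and update, $k=0$ | Minimizers | $O(\sqrt{V_TT})$ | Barik et al. (2024) |
| Smooth invex | General | $\Theta\big(T/\log(2+T/V_T)+k\big)$ | This paper |

### 1.1 Main contributions

We address the following question.

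> *Is invexity enough for efficient, outlier oblivious online learning, and if so, at what rate?*

For smooth losses it is enough, but learning is exponentially slower than in the convex case.

1. **One algorithm for all kernels.** CASCADE chains Frank–Wolfe steps whose directions are learned on geometrically spaced time scales. Its analysis assumes no regularity of the kernel, not even continuity (Theorem 3.1).
2. **Sublinear clean dynamic regret.** With an expert layer, the regret is $O(T/\log(2+T/V_T)+k)$, using at most $\log_2T$ gradients per round (Theorem 3.3). This is sublinear whenever $V_T$ and $k$ are. Given a bound on $V_T$, the gradient at the played point suffices (Theorem 3.4).
3. **A matching lower bound.** In high dimension, no learner with polynomially many queries improves on this rate by more than a constant factor, for any $T$, $V_T$ and $k$ (Theorem 3.5).
4. **An offline–online separation.** In the static case the hard losses have a common minimizer, and all their mixtures are easy to minimize. Nevertheless, no learner with polynomially many queries has regret $\mathrm{poly}(d)\,T^{1-c}$ (Corollary 3.6).

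**Related works.** The $\sqrt T$ guarantees for geodesically convex losses (Wang et al., 2023) and hidden-convex losses (Barakat et al., 2026) use a known or compatible geometry. Our algorithm combines the chain of linear learners from online boosting (Beygelzimer et al., 2015) with the nested restarts used for swap regret (Dagan et al., 2024; Peng and Rubinstein, 2024). Appendix A gives a fuller account.

## 2 Preliminaries and notation

The domain $\Theta\subset\mathbb R^d$ is compact and convex, with Euclidean diameter $D>0$ and projection $\Pi_\Theta$. After a translation, $0\in\Theta$. The adversary fixes the instance in advance.

For $t\in\mathcal S$, the gradient of $g_t$ has norm at most $G$ and is $\beta$-Lipschitz on $\Theta$. In the other $k=T-|\mathcal S|$ rounds, the reported values and gradients are arbitrary functions of the query point. We write $\Lambda=GD+\beta D^2$. The letters $c,C$ denote positive universal constants.

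**Definition 2.1 (Invex functions).** A differentiable function $g$ is *$\zeta$-invex* on $\Theta$, for a kernel $\zeta:\Theta\times\Theta\to\mathbb R^d$, if

$$g(u)\ge g(\theta)+\langle\nabla g(\theta),\zeta(u,\theta)\rangle\qquad\text{for all }u,\theta\in\Theta.$$

**Assumption 2.2.** There are kernels $\zeta_1,\dots,\zeta_T$ and $\alpha\in(0,1]$ such that $g_t$ is $\zeta_t$-invex for $t\in\mathcal S$, and

$$\theta+\alpha\,\zeta_t(u_t,\theta)\in\Theta\qquad\text{for all }t\in[T],\ \theta\in\Theta.\tag{2}$$

Condition (2) says that the kernel gives a feasible direction of bounded length. Convex losses satisfy it with $\alpha=1$. We measure non-stationarity by

$$V_T=1+\sum_{t<T}\Big(\frac{\|u_{t+1}-u_t\|}{D}+\mathbf 1[\zeta_{t+1}\ne\zeta_t]\Big).\tag{3}$$

A shared kernel and a fixed comparator give $V_T=1$. The learner knows $T,\Theta,G,\beta$ and $\alpha$.

A shared feasible kernel exists exactly when the Frank–Wolfe gap certifies optimality for every mixture of the losses.

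**Proposition 2.3.** *For differentiable $g_1,\dots,g_n$, the following are equivalent.*

*(i) They share a kernel with $\theta+\alpha\zeta(u,\theta)\in\Theta$ for all $u,\theta\in\Theta$.*

*(ii) Every convex combination $F$ of them satisfies, for all $\theta\in\Theta$,*
$$\alpha\big(F(\theta)-\min_\Theta F\big)\le\max_{y\in\Theta}\langle\nabla F(\theta),\theta-y\rangle .$$

## 3 Robust online invex optimization

Fix a depth $L\ge1$. For $0\le n\le2L$, cut time into consecutive *$n$-blocks* of length $\tau_n=2^{2L-n}$. Let $s_n(t)$ be the first round of the $n$-block containing $t$. We call the $0$-blocks *epochs*.

Level $l$ of the algorithm runs a linear learner that restarts in every $l$-block. Its output is the target of one Frank–Wolfe step.

**Algorithm 1: CASCADE$(L)$**

1. **Initialize:** $a=2/\alpha$, and for $0\le l<L$, $\ \gamma_l=\dfrac{a}{l+a}$, $\ \eta_l=\dfrac{D^2}{\Lambda\gamma_l\tau_l}$.
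2. For $t=1,\dots,T$:
   - **Construct:** $\theta_t^0=0$, and for $l=0,\dots,L-1$,
   $$z_t^l=\Pi_\Theta\Big(-\eta_l\sum_{s=s_l(t)}^{t-1}v_s^l\Big),\qquad\theta_t^{l+1}=(1-\gamma_l)\theta_t^l+\gamma_lz_t^l .$$
   - **Play:** $\theta_t=\theta_t^L$.
   - **Observe:** for $0\le l<L$, let $v_t^l$ be the reported gradient of $g_t$ at $\theta_t^l$, clipped to norm at most $G$.

### 3.1 Regret analysis of CASCADE

We first analyze the algorithm with inexact gradients. Outliers and sampling noise will both be special cases.

**Theorem 3.1.** *Suppose that all of $g_1,\dots,g_T$ have $\beta$-Lipschitz gradients of norm at most $G$. Let $b_1,\dots,b_T$ be real numbers. Suppose that for every epoch $E$ and every $\theta\in\Theta$ there is $y_E(\theta)\in\Theta$ with*

$$\alpha\big(g_t(\theta)-b_t\big)\le\langle\nabla g_t(\theta),\theta-y_E(\theta)\rangle\qquad\text{for all }t\in E.\tag{4}$$

*Run Algorithm 1 with any vectors $v_t^l$ of norm at most $G$, and put $\mathrm{err}=\frac1L\sum_{l<L}\sum_t\|v_t^l-\nabla g_t(\theta_t^l)\|$. Then*

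$$\sum_{t=1}^T\big(g_t(\theta_t)-b_t\big)\le C\Big(\frac{\Lambda\,(T+4^L)}{\alpha^2L}+\frac{D\,\mathrm{err}}{\alpha}\Big).$$

### 3.2 Clean dynamic regret analysis

#### 3.2.1 Fixed depth

**Lemma 3.2.** *Under Assumption 2.2, if $4^L\le T$, then Algorithm 1 satisfies*

$$\mathfrak R_T\le C\Big(\frac{\Lambda T}{\alpha^2L}+\frac{GDk}{\alpha}\Big)+GD\,4^LV_T .$$

For $V_T=1$, the choice $L=\lfloor\log_{16}T\rfloor$ gives a deterministic algorithm with regret $O(T/\log T+k)$.

#### 3.2.2 Unknown variation via an expert framework

The best depth depends on $V_T$, so we run several depths in parallel. Since the losses are non-convex, we sample an expert instead of averaging the experts.

**Algorithm 2: CASCADE with Experts** (for $T\ge4$)

1. **Initialize:** one copy of CASCADE$(L)$ for each $L\in\{1,2,4,\dots\}$ with $4^L\le T$. Give each of these $N$ experts weight one.
2. For $t=1,\dots,T$:
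   - **Play** the proposal $\theta_t^{(L)}$ of an expert drawn in proportion to the weights.
   - **Query** $g_t(\theta_t^{(L)})-g_t(0)$ for each expert, and clip it to $[-GD,GD]$ to obtain $\ell_t^{(L)}$.
   - **Update** every expert, and multiply its weight by $\exp\big(-\sqrt{2\ln N/T}\;\ell_t^{(L)}/(GD)\big)$.

**Theorem 3.3.** *Under Assumption 2.2, Algorithm 2 uses at most $\log_2T$ gradients per round and satisfies*

$$\mathbb E\,\mathfrak R_T\le C\Big(\frac{\Lambda}{\alpha^2}\cdot\frac{T}{\log(2+T/V_T)}+\frac{GDk}{\alpha}\Big).\tag{5}$$

The bound depends neither on the dimension nor on the magnitude of the outliers. The same rate is available under the usual first-order feedback.

**Theorem 3.4.** *Under Assumption 2.2, given a number $V\ge V_T$, a learner that sees only the reported gradient at the point it plays can achieve (5) with $V$ in place of $V_T$.*

### 3.3 Lower bound

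We now give the learner much more power. Before playing round $t$, it may adaptively make two kinds of queries.

- A *loss query* $(s,\theta)$, with $s<t$ and $\theta\in\Theta$, returns the germ of $g_s$ at $\theta$. This includes the value and all derivatives that exist there.
- A *kernel query* $(s,u,\theta)$, with $s\in[T]$ and $u,\theta\in\Theta$, returns $\zeta_s(u,\theta)$.

Its computation and memory are unrestricted.

**Theorem 3.5.** *Let $1\le V\le T\le Q$, $\ 0\le k\le T$ and $d\ge C\log^{11}(2Q)$. Let $\Theta$ be the unit ball of $\mathbb R^d$, and let $G=\beta=\alpha=1$. For every randomized learner making at most $Q$ queries, there is an instance satisfying Assumption 2.2, with $V_T\le V$ and at most $k$ outliers, on which*

$$\mathbb E\,\mathfrak R_T\ge c\Big(\frac{T}{\log(2+T/V)}+k\Big).$$

**Corollary 3.6.** *For $V=1$ and $k=0$, the hard losses have a common minimizer, and every convex combination of them can be minimized to accuracy $\varepsilon$ with $O(1/\varepsilon)$ evaluations of its gradient. Yet for no $\nu>0$ does a learner with $\mathrm{poly}(d,T)$ queries have regret $\mathrm{poly}(d)\,T^{1-\nu}$ on all such instances.*

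The obstacle is the number of queries. Exponential weights on a net of the ball has static regret $O(\sqrt{dT\log T})$, which is $\widetilde O(\sqrt T)$ in polylogarithmic dimension. However, it makes $\exp(\Theta(d\log T))$ queries.

**An overview of proof techniques.** At a fixed point $\theta$, invexity supplies one direction that serves every loss in the epoch. A linear learner can compete with that direction as long as $\theta$ stays nearly still. If $\theta_t^l$ moves by only $O(D/l)$ within an $l$-block, then level $l$ performs a valid Frank–Wolfe step, and $L$ levels give average regret $O(1/L)$.

Worst-case stability bounds would force adjacent time scales to differ by a factor $\mathrm{poly}(L)$, which loses a factor $\log\log T$. We use a ratio of two. The key is that a regularized leader can move a lot only if a comparator that changes on a finer scale gains a lot (Lemma F.1). Adjacent levels see almost the same gradients, so these gains telescope over the levels.

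For the lower bound, each round releases new random directions. The loss $g_t$ is small only far along a direction released at time $t$ or later, and earlier losses reveal none of these. The difficulty is to make all the losses invex with one short kernel. We attach two directions to every dyadic time interval so that, at any point, at most four directions give descent for all $T$ losses. Each round lies in $\Theta(\log T)$ dyadic intervals, which is the source of the logarithm.

## 4 Conclusion and future work

Smooth invex losses can be learned online without knowledge of their geometry, with an additive cost per outlier. The optimal query-efficient rate in high dimension is $T/\log(2+T/V_T)+k$. Polynomial rates therefore require more structure, such as the compatible update assumed by Barik et al. (2024).

Our upper bounds use smoothness, a bounded domain and a known gradient bound for clean rounds. Removing these assumptions remains open, as does finding the smallest dimension in which Theorem 3.5 holds.

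## A Related Work

**Outlier robust online learning.** Van Erven et al. (2021) introduced regret on the clean rounds and showed that a cost linear in $k$ is unavoidable. Zhang and Cutkosky (2025) treat convex losses on unbounded domains with a known corruption level. Barik et al. (2024) transform strongly convex losses into the invex LEARN loss. LEARN losses from different rounds need not share a kernel satisfying (2), so our theorems do not contain their bounds for that particular loss.

**Non-convex online learning.** Ghai et al. (2022) and Barakat et al. (2026) analyze gradient descent on hidden-convex losses under a Hessian compatibility condition. The latter show that gradient descent can have linear regret without it. Suggala and Netrapalli (2020) need an oracle for linearly perturbed cumulative losses, and such perturbations can destroy invexity. Hazan et al. (2017) and Cai et al. (2024) study local notions of regret.

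**Offline–online separations.** Hazan and Koren (2016) separate optimization from online learning for unstructured action sets. Pedramfar et al. (2026) prove hardness for classes whose members are easy to minimize but whose sums are not. In our construction every mixture is easy for a plain first-order method.

**Techniques.** Several ingredients of our proofs come from earlier work.

- Chains of linear learners appear in Beygelzimer et al. (2015) and Chen et al. (2018).
- The Frank–Wolfe recursion under gradient domination appears in Brukhim et al. (2022).
- Nested restarts are used by Dagan et al. (2024), Peng and Rubinstein (2024) and Fishelson et al. (2025).
- Telescoping across dyadic scales goes back at least to Drucker (2013).
- Hiding random directions in flat regions follows Woodworth and Srebro (2016) and Carmon et al. (2020).

To our knowledge, the movement bound of Lemma C.1 and the kernel construction of Appendix E are new.

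## B Proof of Proposition 2.3

If (i) holds, then $F$ is $\zeta$-invex. Taking a minimizer $u$ of $F$ and $y=\theta+\alpha\zeta(u,\theta)$ gives (ii).

Conversely, fix $u$ and $\theta$. For a probability vector $w$ and $y\in\Theta$, let

$$\Psi(w,y)=\sum_iw_i\Big(\langle\nabla g_i(\theta),\theta-y\rangle-\alpha\big(g_i(\theta)-g_i(u)\big)\Big).$$

By (ii), $\min_w\max_y\Psi\ge0$. The function $\Psi$ is affine in each argument, so the minimax theorem gives $y\in\Theta$ with $\Psi(w,y)\ge0$ for all $w$. Set $\zeta(u,\theta)=(y-\theta)/\alpha$. ∎

## C Proof of Theorem 3.1

Rescale so that $D=\Lambda=1$, and hence $G+\beta=1$. Append fewer than $4^L$ rounds with $g_t=0$, $b_t=0$ and $v_t^l=0$, so that $4^L$ divides $T$. It now suffices to prove the bound $C(a^2T/L+a\,\mathrm{err})$.

By (4), $g_t(\theta)-b_t\le a/2$ everywhere. This settles the case $L<a$, so assume $a\le L$. Then

$$1/\gamma_l\le 2L/a\le L\qquad(0\le l<L).$$

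Define

$$R_l=\sum_t\big(g_t(\theta_t^l)-b_t\big),\qquad\varepsilon_l=\sum_t\|v_t^l-\nabla g_t(\theta_t^l)\|,\qquad M_l=\sum_t\|\theta_t^l-\theta_{s_l(t)}^l\|.$$

Note that $\sum_{l<L}\varepsilon_l=L\,\mathrm{err}$ and $M_0=0$.

### C.1 The movement bound

**Lemma C.1.** $\displaystyle\sum_{l=1}^{L-1}\frac{M_l}{\gamma_{l-1}}\le C\Big(LT+\frac{L^2\,\mathrm{err}}{a}\Big)$.

*Proof.* **Step 1: reduction to the linear learners.** Since $\gamma_0=1$, for $l\ge1$ we have

$$\theta_t^l=\sum_{j<l}w_jz_t^j,\qquad w_j=\gamma_j\prod_{j<i<l}(1-\gamma_i).$$

The ratio $w_j/w_{j+1}=(j+1)/(j+a)$ is at most one, so $w_j\le w_{l-1}=\gamma_{l-1}$. For $j<n\le2L$ put

$$X_{j,n}=\sum_t\|z_{s_n(t)}^j-z_{s_{n-1}(t)}^j\|,$$

and put $X_{j,n}=0$ for $n>2L$. Since $s_{2L}(t)=t$, the triangle inequality gives $M_l\le\gamma_{l-1}\sum_{j<l}\sum_{n>l}X_{j,n}$. Therefore

$$\sum_{l=1}^{L-1}\frac{M_l}{\gamma_{l-1}}\le\sum_{i\ge1}i\sum_{j<L}X_{j,j+i}.\tag{6}$$

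**Step 2: movement is bounded by the gain of a finer comparator.** Let $\varphi(v)=\max_{z\in\Theta}\langle-v,z\rangle$. This function is nonnegative, subadditive and $1$-Lipschitz. Define

$$W_j(n)=\sum_{n\text{-blocks }J}\varphi\Big(\sum_{t\in J}v_t^j\Big),$$

with $W_j(n)=W_j(2L)$ for $n>2L$. Then $W_j(n)$ is nondecreasing in $n$ and lies in $[0,T]$.

Let $n=j+i\le2L$. For an $n$-block $J$, let $\Delta_J$ be the displacement of learner $j$ caused by the rounds of $J$, measured before any restart. Sum Lemma F.1(b) over the $j$-blocks and use $\eta_j=1/(\gamma_j\tau_j)$. This gives

$$\sum_J\|\Delta_J\|^2\le\frac1{\tau_j}\Big(T+\frac{2\big(W_j(n)-W_j(j)\big)}{\gamma_j}\Big).$$

A summand of $X_{j,n}$ vanishes unless $t$ lies in the second half of its $(n-1)$-block. In that case it equals $\|\Delta_J\|$, where $J$ is the first half. Hence $X_{j,n}\le\tau_n\sum_J\|\Delta_J\|$. There are $T/\tau_n$ blocks $J$. Cauchy–Schwarz and the inequality $\sqrt{T(T+2x)}\le T+x$ now yield

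$$X_{j,j+i}\le2^{-i/2}\Big(T+\frac{W_j(j+i)-W_j(j)}{\gamma_j}\Big).\tag{7}$$

This also holds trivially when $j+i>2L$.

**Step 3: the gains telescope.** We have $\|\theta_t^{j+1}-\theta_t^j\|\le\gamma_j$ and $\beta\le1$. So for $j\le L-2$ and every $n$,

$$|W_j(n)-W_{j+1}(n)|\le\sum_t\|v_t^j-v_t^{j+1}\|\le\gamma_jT+\varepsilon_j+\varepsilon_{j+1}.$$

Fix $r\ge0$. Since $W_j\ge0$ and $1/\gamma_j$ increases with $j$,

$$\begin{aligned}\sum_{j<L}\frac{W_j(j+r+1)-W_j(j+r)}{\gamma_j}&\le\frac{T}{\gamma_{L-1}}+\sum_{j\le L-2}\frac{W_j(j+r+1)-W_{j+1}(j+r+1)}{\gamma_j}\\&\le2LT+\frac{4L^2\,\mathrm{err}}a.\end{aligned}$$

Sum this over $r=0,\dots,i-1$ and substitute into (7). The right side of (6) is then at most

$$\sum_{i\ge1}i\,2^{-i/2}\Big(LT+i\Big(2LT+\frac{4L^2\,\mathrm{err}}a\Big)\Big).$$

The series $\sum_i i^22^{-i/2}$ converges, which proves the lemma. ∎

### C.2 The recursion over levels

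Fix $l<L$. For $t$ in epoch $E$, put $y_t=y_E(\theta_{s_l(t)}^l)$. This point is constant on each $l$-block. Lemma F.1(a) therefore gives

$$\sum_t\langle\nabla g_t(\theta_t^l),z_t^l-y_t\rangle\le\varepsilon_l+\frac{\gamma_lT}2+\frac{T}{2\gamma_l\tau_l}\le\varepsilon_l+\gamma_lT.\tag{8}$$

The last step uses $\tau_l\ge2^{L+1}\ge L^2\ge\gamma_l^{-2}$.

For fixed $y\in\Theta$, the map $\theta\mapsto\alpha g_t(\theta)+\langle\nabla g_t(\theta),y-\theta\rangle$ has Lipschitz constant at most $2G+\beta\le2$. Apply (4) at $\theta_{s_l(t)}^l$ and then move to $\theta_t^l$. Summing over $t$,

$$\sum_t\langle\nabla g_t(\theta_t^l),y_t-\theta_t^l\rangle\le-\alpha R_l+2M_l.\tag{9}$$

By smoothness,

$$g_t(\theta_t^{l+1})\le g_t(\theta_t^l)+\gamma_l\langle\nabla g_t(\theta_t^l),z_t^l-\theta_t^l\rangle+\gamma_l^2/2.$$

Combining this with (8) and (9) gives

$$R_{l+1}\le\Big(1-\frac2{l+a}\Big)R_l+\gamma_l(\varepsilon_l+2M_l)+\frac32\gamma_l^2T.$$

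Multiply by $(l+a)(l+a-1)$ and sum over $l<L$. The terms in $R_l$ telescope. Using $l+a-1=a/\gamma_{l-1}$ for $l\ge1$, we obtain

$$(L+a-1)(L+a-2)R_L\le(a-1)(a-2)R_0+2aL^2\,\mathrm{err}+2a^2\sum_{l=1}^{L-1}\frac{M_l}{\gamma_{l-1}}+\frac32a^2LT.$$

Here $R_0\le aT/2\le LT/2$, and the coefficient on the left is at least $L^2$. Lemma C.1 gives $R_L\le C(a^2T/L+a\,\mathrm{err})$. ∎

## D Bounds on the Clean Dynamic Regret

### D.1 Proof of Lemma 3.2

For the analysis, set $g_t=0$ and $b_t=0$ in outlier rounds. Clipping then gives $\mathrm{err}\le Gk$.

Consider an epoch $E$ with first round $s$. For its clean rounds, make the following choices.

- If the kernel is constant on $E$, take $b_t=g_t(u_s)$ and $y_E(\theta)=\theta+\alpha\zeta_s(u_s,\theta)$.
- Otherwise, take $b_t=\max_\Theta g_t$ and $y_E(\theta)=\theta$.

Condition (4) holds in both cases. In the first case, $b_t-g_t(u_t)$ is at most $G$ times the path length of the comparator within $E$. In the second case it is at most $GD$, and $E$ contains a change of kernel. Hence

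$$\sum_{t\in\mathcal S}\big(b_t-g_t(u_t)\big)\le GD\,4^LV_T.$$

Theorem 3.1 completes the proof. ∎

### D.2 Proof of Theorem 3.3

The depths sum to at most $2\log_4T=\log_2T$, which bounds the number of gradients per round.

For losses in an interval of length $2GD$, exponential weights with the stated rate has expected regret at most $GD\sqrt{2T\ln N}$ against each expert (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Clipping has no effect in clean rounds. Deleting the outlier rounds changes this regret by at most $2GDk$. Since $N=O(\log\log T)$, the expert layer costs at most $CGD\,(T/\log(2+T)+k)$.

If $T/V_T<16$, the trivial bound $GDT$ proves (5). Otherwise let $L$ be the largest power of two with $16^L\le T/V_T$. Then $L\ge c\log(2+T/V_T)$, and

$$4^LV_T\le\sqrt{TV_T}\le\frac{CT}{\log(2+T/V_T)}.$$

Apply Lemma 3.2 to this expert. ∎

### D.3 Proof of Theorem 3.4

Let $L=\lfloor\log_{4096}(T/V)\rfloor$. If $L<1$, the trivial bound suffices. Otherwise cut time into batches of $q=L^4$ rounds, and play $0$ in the fewer than $q$ leftover rounds.

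Each batch simulates one round of CASCADE$(L)$. The points $\theta^0,\dots,\theta^L$ of that round are known when the batch starts. Draw $L$ disjoint groups of $L^2$ rounds uniformly from the batch. In group $l\in\{0,\dots,L-1\}$, play $\theta^l$, and let $v^l$ be the average of the clipped gradients observed. In all other rounds, play $\theta^L$.

Define $g_t$, $b_t$ and $y_E$ as in Appendix D.1, now with epochs of $q4^L$ rounds. The batch averages of $g_t$ and $b_t$ satisfy (4).

Given the past, $v^l$ is the mean of $L^2$ vectors sampled without replacement from $q$ fixed vectors of norm at most $G$. Its expected distance from their mean is at most $G/L$. If the batch contains $k'$ outliers, that mean is within $Gk'/q$ of the gradient of the batch average. Thus

$$q\,\mathbb E\,\mathrm{err}\le G(T/L+k).$$

The groups and the leftover rounds cost at most $GD(T/L+q)$. Multiplying the bound of Theorem 3.1 by $q$ gives

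$$\mathbb E\,\mathfrak R_T\le C\Big(\frac{\Lambda}{\alpha^2}\Big(\frac TL+q4^LV\Big)+\frac{GDk}\alpha\Big).$$

Finally, $q4^L\le64^L\le\sqrt{T/V}$, and we conclude as in Appendix D.2. ∎

## E The Lower Bound

### E.1 The construction

We first build a static instance without outliers, with $T_0=2^{m-1}$ rounds for an integer $m\ge1$. It lives on the ball of radius $R$ and is rescaled later. Set

$$\kappa=10^{-3},\quad K=1000m,\quad R=20000K,\quad\delta=\frac K{4R^2},\quad n_0=\frac{32R^2}{\delta^2},\quad\mu=\frac1{12n_0R}.$$

Note that $1/\mu=O(m^5)$.

**Directions.** Consider the dyadic intervals $J$ of $[T_0]$, from $[T_0]$ itself down to the singletons. Each round lies in $m$ of them. Give each $J$ two indices, $\mathrm{in}(J)$ and $\mathrm{out}(J)$, with *release times*

$$\rho(\mathrm{in}(J))=\min J,\qquad\rho(\mathrm{out}(J))=\max J+1.$$

The resulting index set $\mathcal I$ has fewer than $4T_0$ elements.

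Fix a unit vector $e_0$. Draw independent uniform unit vectors $e_i\perp e_0$ for $i\in\mathcal I$, and write $x(\theta)=(\langle e_i,\theta\rangle)_{i\in\mathcal I}$. Let $\mathcal E$ be the event that $|\langle e_i,e_j\rangle|\le\mu$ for all $i\ne j$.

**Losses.** Let

$$\sigma(r)=\begin{cases}0,&r\le0,\\ r^3/3,&0\le r\le1,\\ r-2/3,&r\ge1.\end{cases}$$

This function is convex and nondecreasing. Its derivative $\sigma'(r)=\min(r_+^2,1)$ is $2$-Lipschitz, and

$$r\sigma'(r)\le3\sigma(r),\qquad\sigma'(r)^2\le3\sigma(r).\tag{10}$$

For $x\in\mathbb R^{\mathcal I}$, define

$$A_t(x)=\sum_{J\ni t}\sigma\big(5-x_{\mathrm{in}(J)}\big)+\kappa\sum_{J:\,\max J<t}\sigma\big(x_{\mathrm{in}(J)}-x_{\mathrm{out}(J)}-\delta\big),$$

$$S_t(x)=\sum_{i:\,\rho(i)\ge t}\sigma(x_i-\delta),\qquad\omega_t=\Big(1-\frac{S_t}K\Big)_+,\qquad H_t=A_t+K\omega_t^2.$$

Then $H_t\ge0$ and $\nabla H_t=\nabla A_t-2\omega_t\nabla S_t$. The losses and the comparator are

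$$F_t(\theta)=H_t(x(\theta))-\frac{60m}R\langle e_0,\theta\rangle-6m,\qquad g_t=K\sigma(F_t/K),\qquad u^*=2Ke_{\mathrm{out}([T_0])}.$$

In Appendices E.2 and E.3 we work on the event $\mathcal E$, and $u,\theta$ range over the ball of radius $R$.

### E.2 Sparsity, smoothness and values

Any set of at most $1/\mu$ of the vectors $e_i$ has a Gram matrix of norm at most $2$. It follows that at most $n_0$ indices satisfy $|x_i(\theta)|\ge\delta/4$. Otherwise, $\lfloor n_0\rfloor+1$ of them would have $\sum x_i(\theta)^2>n_0\delta^2/16=2R^2$.

Let $U$ consist of these indices, the other index of each of their intervals, and the indices $\mathrm{in}(J)$ with $J\ni t$. Then $|U|\le3n_0\le1/\mu$, so

$$\sum_{i\in U}\langle e_i,w\rangle^2\le2\|w\|^2\qquad\text{for all }w\in\mathbb R^d.\tag{11}$$

Every summand of $A_t$ or $S_t$ that involves an index outside $U$ vanishes near $x(\theta)$. Thus, near $\theta$, we may set the coordinates outside $U$ to zero without changing $H_t(x(\cdot))$. In particular, $\nabla H_t(x(\theta))$ is supported on $U$. Its entries have magnitude at most $4$, so

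$$\|\nabla H_t(x(\theta))\|_1\le12n_0.\tag{12}$$

**Lemma E.1.** *Each $g_t$ is nonnegative, has a $250$-Lipschitz gradient, and vanishes at $u^*$. If $x_i(\theta)\le\delta$ for all $i$ with $\rho(i)\ge t$, then $g_t(\theta)\ge K/24$.*

*Proof.* All gradients involved are locally Lipschitz, so it suffices to bound their derivatives almost everywhere along segments.

On $\mathbb R^{\mathcal I}$, the gradient of $A_t$ is $(2+4\kappa)$-Lipschitz. Where $S_t\le K$, (10) gives $\|\nabla S_t\|^2\le3K$. So the gradient of $K\omega_t^2$ has Lipschitz constant at most $(2/K)\cdot3K+4=10$. Hence $\nabla H_t$ is $13$-Lipschitz. Since $H_t\ge0$, this implies $\|\nabla H_t\|^2\le26H_t$.

By (11), $\nabla F_t$ is $26$-Lipschitz and $\|\nabla F_t\|^2\le52H_t+1$. The factor $\sigma'(F_t/K)$ varies only where $F_t\le K$. There $H_t\le K+66m\le2K$, so $\|\nabla F_t\|^2\le105K$. The Lipschitz constant of $\nabla g_t$ is therefore at most $26+(2/K)\cdot105K\le250$.

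At $u^*$, the coordinate $\mathrm{out}([T_0])$ equals $2K$, and its release time is $T_0+1$. All other coordinates have magnitude at most $2K\mu\le\delta/4$. Hence $S_t\ge K$ and $A_t\le m\sigma(6)\le6m$. This gives $F_t(u^*)\le0$ and $g_t(u^*)=0$.

Under the last hypothesis, $S_t=0$. Then $F_t(\theta)\ge K-66m\ge K/2$, and $g_t(\theta)\ge K\sigma(1/2)=K/24$. ∎

### E.3 A shared kernel

Given $x$, let $p$ be the largest release time of an index with $x_i\ge2$, and put $p=0$ if there is none. If $p\ge1$, let $i^*$ be the first such index with release time $p$, in some fixed order. Call $J$ *entered* if $x_{\mathrm{in}(J)}\ge4$.

Starting from zero, build $\lambda\in\mathbb R^{\mathcal I}$ as follows.

1. If $p\ge1$, add $8K$ at $i^*$.
2. If $p<T_0$ and no entered interval contains $p$, add $8K$ at $\mathrm{in}([T_0])$.
3. If $p<T_0$ and $J_0$ is the smallest entered interval containing $p$, add $8K/\kappa$ at $\mathrm{out}(J_0)$. Also add $8K$ at $\mathrm{in}(J)$ for each half $J$ of $J_0$ that contains a round later than $p$.

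Then $\|\lambda\|_1\le8024K\le R/2$. For $h\ge p$, let $\lambda^h$ be $\lambda$ with the entries of release time greater than $h$ set to zero.

**Lemma E.2.** *For all $t\in[T_0]$ and $h\ge p$,*

$$\langle\nabla H_t(x),\lambda^h\rangle\le24m-8K\omega_t\mathbf 1[t\le h].$$

*Proof.* The only positive contributions to $\nabla H_t$ come from the second sum in $A_t$. They occur at indices $\mathrm{in}(J)$ and are at most $\kappa$ each. The vector $\lambda^h$ is nonnegative and has mass at most $24K$ on such indices. So the positive contributions total at most $24\kappa K=24m$.

For $t\le h$, it remains to exhibit one contribution that is at most $-8K\omega_t$. There are three cases. In each, the index used has release time at most $\max(p,t)\le h$, so it is retained in $\lambda^h$.

*Case 1: $t\le p$.* The index $i^*$ occurs in $S_t$, and $\sigma'(x_{i^*}-\delta)=1$. It contributes at most $-16K\omega_t$.

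*Case 2: $t>p$, and $t$ lies in an interval $J$ whose index $\mathrm{in}(J)$ was selected by rule 2 or rule 3.* We claim that $J$ is not entered. If $p\in J$, this follows from the condition of rule 2 or from the minimality of $J_0$. Otherwise $\min J>p$, so $x_{\mathrm{in}(J)}<2$. Thus $\sigma'(5-x_{\mathrm{in}(J)})=1$, and this term contributes at most $-8K$.

*Case 3: neither of the above.* Then rule 3 applies and $t>\max J_0$. Since $\rho(\mathrm{out}(J_0))>p$, we have $x_{\mathrm{out}(J_0)}<2$, while $x_{\mathrm{in}(J_0)}\ge4$. The term for $J_0$ in the second sum of $A_t$ therefore has derivative $-\kappa$ in $x_{\mathrm{out}(J_0)}$. It contributes at most $-8K$. ∎

We can now define the kernel. Given $u$ and $\theta$, let $h$ be the largest release time of an index with $\max(x_i(u),x_i(\theta))>\delta$, and put $h=0$ if there is none. Build $p$ and $\lambda$ from $x=x(\theta)$, so that $h\ge p$. Set

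$$y=\big(\langle e_0,u\rangle+R/2\big)e_0+\sum_i\lambda_i^he_i,\qquad\zeta(u,\theta)=y-\theta.\tag{13}$$

The truncation at $h$ will prevent kernel queries from revealing unreleased directions.

**Lemma E.3.** *Every $g_t$ is $\zeta$-invex, and $\|\theta+\zeta(u^*,\theta)\|\le R$ for all $\theta$.*

*Proof.* The second claim follows from $\langle e_0,u^*\rangle=0$ and $\|\lambda\|_1\le R/2$. For the first, we show that

$$H_t(x)+\langle\nabla H_t(x),\lambda^h-x\rangle\le H_t(x(u))+29m.\tag{14}$$

By convexity, $A_t(x)-\langle\nabla A_t(x),x\rangle\le A_t(0)\le5m$. The corresponding expression for $K\omega_t^2$ is

$$Z=K\omega_t^2+2\omega_t\langle\nabla S_t(x),x\rangle.$$

By Lemma E.2, the left side of (14) is at most $29m+Z-8K\omega_t\mathbf 1[t\le h]$.

Suppose that $t\le h$. By (10) and (11),

$$\langle\nabla S_t(x),x\rangle\le3S_t(x)+\delta\sum_{i:\,x_i>\delta}x_i^2\le3S_t(x)+K/2.$$

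Either $\omega_t=0$ or $S_t(x)<K$. In both cases $Z\le8K\omega_t$, and (14) follows because $H_t\ge0$.

Suppose that $t>h$. Then $S_t(x)=S_t(x(u))=0$ and $\nabla S_t(x)=0$. So $Z=K\le H_t(x(u))$, and (14) follows again.

Next, $\|x(y)-\lambda^h\|_\infty\le\mu R$. By (12), replacing $\lambda^h$ by $x(y)$ in (14) costs at most $12n_0\mu R=1\le m$. Therefore

$$F_t(\theta)+\langle\nabla F_t(\theta),y-\theta\rangle\le H_t(x(u))+30m-\frac{60m}R\Big(\langle e_0,u\rangle+\frac R2\Big)-6m=F_t(u).$$

Since $\sigma$ is convex and nondecreasing,

$$g_t(u)-g_t(\theta)\ge\sigma'\big(F_t(\theta)/K\big)\big(F_t(u)-F_t(\theta)\big)\ge\langle\nabla g_t(\theta),\zeta(u,\theta)\rangle.\qquad∎$$

**Rescaling.** On the unit ball, use the losses $g_t(R\theta)/(500R^2)$, the kernel $\zeta(Ru,R\theta)/R$ and the comparator $u^*/R$. The gradients are $\frac12$-Lipschitz and vanish at the comparator, so their norms are at most one. Assumption 2.2 thus holds with $G=\beta=\alpha=1$. The value $K/24$ in Lemma E.1 becomes $c_0/m$, for a universal constant $c_0>0$.

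### E.4 Proof of Theorem 3.5

It suffices to prove the two terms separately, since their maximum is at least half their sum.

**The first term.** Let $N=\lfloor(V+1)/2\rfloor\ge V/3$, and let $T_0=2^{m-1}$ be the largest power of two not exceeding $T/N$. Concatenate $N$ independent copies of the construction, shifting the release times accordingly. Fill the remaining rounds with zero losses, keeping the last kernel and comparator. Then

$$V_T\le1+2(N-1)\le V,\qquad NT_0\ge T/2,\qquad m\le C\log(2+T/V).$$

We argue in the coordinates before rescaling. *Phase $t$* consists of the queries made between the plays of rounds $t-1$ and $t$, together with the play of round $t$. In this phase, call $e_i$ *hidden* if $\rho(i)\ge t$. Call a point $\theta$ *safe* if $|\langle e_i,\theta\rangle|\le\delta/4$ for every hidden $e_i$.

At safe points, the answer to a query does not change if all hidden vectors are replaced by zero. We check this for both kinds of query.

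- *Loss queries.* For $s<t$, the function $A_s$ involves only indices of release time at most $s$. The hidden summands of $S_s$ vanish in a neighborhood of a safe point.
- *Kernel queries.* If $u$ and $\theta$ are both safe, no hidden index affects $h$, $p$, $i^*$ or $J_0$. Every vector $e_i$ retained in (13) has release time at most $h$, and so is not hidden.

Consider a simulated run in which each phase's queries are answered with that phase's hidden vectors set to zero. Every point submitted in a phase of this run is independent of the vectors hidden in that phase. If all these points are safe, then by induction the real run with the same internal randomness coincides with the simulated one.

For a uniform unit vector $e\in e_0^\perp$ and an independent vector $w$ with $\|w\|\le1$, the standard spherical cap bound is

$$\Pr\big(|\langle e,w\rangle|>r\big)\le2e^{-(d-1)r^2/2}.$$

There are fewer than $4T$ vectors and at most $3Q$ submitted points, and $\delta/(4R)\ge\mu$. So the probability that $\mathcal E$ fails in some copy, or that some simulated point is unsafe, is at most

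$$2(8T^2+12QT)\,e^{-(d-1)\mu^2/2}\le40Q^2e^{-(d-1)\mu^2/2}\le\tfrac12 .$$

The last step uses $\mu^{-2}=O(m^{10})$, $m\le\log_2(2Q)$ and the assumption on $d$.

Hence, with probability at least $1/2$, the instance is valid and every played point is safe. By Lemma E.1, the regret is then at least $NT_0c_0/m$. On valid instances the regret is always nonnegative. Averaging over the vectors therefore gives a fixed valid instance with

$$\mathbb E\,\mathfrak R_T\ge\frac{c_0T}{4m}\ge\frac{cT}{\log(2+T/V)}.$$

**The second term.** This is the argument of van Erven et al. (2021). Let $\xi,\xi_1,\dots,\xi_k$ be independent uniform signs. Put $g_t(\theta)=\xi_t\langle e_0,\theta\rangle$ for $t\le k$, and $g_t=0$ afterwards. Use the kernel $u-\theta$ and the comparator $-\xi e_0$. Declare a round $t\le k$ an outlier if $\xi_t\ne\xi$.

The point $\theta_t$ is independent of $(\xi,\xi_t)$. So in each round $t\le k$, the learner's expected clean loss is $0$ and the comparator's is $-1/2$. Some choice of signs therefore gives expected regret at least $k/2$. ∎

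### E.5 Proof of Corollary 3.6

For $V=1$ and $k=0$ there is a single copy, and its comparator minimizes every loss. Write $u^*$ and $\zeta$ for the rescaled comparator and kernel. Then $(u,\theta)\mapsto\zeta(u^*,\theta)$ is also a shared kernel, and it satisfies Proposition 2.3(i) with $\alpha=1$.

By Proposition 2.3(ii) and smoothness, a Frank–Wolfe step of size $\gamma$ on any mixture reduces the suboptimality from $r$ to at most $(1-\gamma)r+2\gamma^2$. The step sizes $2/(l+2)$ then give suboptimality $O(1/l)$ after $l$ steps.

For the second claim, take $d=\lceil\log^{12}T\rceil$. If $Q=\mathrm{poly}(d,T)$, then Theorem 3.5 applies for all large $T$. Its bound $cT/\log(2+T)$ eventually exceeds $\mathrm{poly}(d)\,T^{1-\nu}$. ∎

## F Useful bounds

**Lemma F.1.** *Let $\Theta\ni0$ be compact and convex with diameter at most one, and let $\varphi(v)=\max_{z\in\Theta}\langle-v,z\rangle$. Let $\eta>0$, let $v_1,\dots,v_\tau$ have norm at most one, and put $z_t=\Pi_\Theta(-\eta\sum_{s<t}v_s)$ for $1\le t\le\tau+1$.*

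*(a) For every $y\in\Theta$,*
$$\sum_{t\le\tau}\langle v_t,z_t-y\rangle\le\frac1{2\eta}+\frac{\eta\tau}2.$$

*(b) Partition $[\tau]$ into intervals $J$, and write $v_J=\sum_{t\in J}v_t$ and $\Delta_J=z_{\max J+1}-z_{\min J}$. Then*
$$\sum_J\|\Delta_J\|^2\le1+2\eta\Big(\sum_J\varphi(v_J)-\varphi(v_{[\tau]})\Big).$$

*Proof.* The point $z_t$ minimizes $\langle\sum_{s<t}v_s,z\rangle+\|z\|^2/(2\eta)$ over $\Theta$. Let $P_t$ be the minimum value, so that $P_1=0$. For $J=\{s,\dots,s'-1\}$, strong convexity of the objective at time $s$ gives

$$P_{s'}-P_s\ge\langle v_J,z_{s'}\rangle+\frac{\|z_{s'}-z_s\|^2}{2\eta}.\tag{15}$$

For (a), take $J=\{t\}$. The right side of (15) is then at least $\langle v_t,z_t\rangle-\eta/2$. Sum over $t$ and use $P_{\tau+1}\le\langle v_{[\tau]},y\rangle+1/(2\eta)$.

For (b), use $\langle v_J,z_{s'}\rangle\ge-\varphi(v_J)$ in (15). Sum over $J$ and use $P_{\tau+1}\le-\varphi(v_{[\tau]})+1/(2\eta)$. ∎
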